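\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{How much of the boundary does the multiplier method need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multiplier method controls the wave equation from the part of the boundary where a vector field $m$ points outward. In every smooth bounded domain, the field $x-x_0$ brings this part down to one half of the boundary, up to an arbitrarily small error. We show that no multiplier improves this universal bound. For every $n\ge2$ and $\eta>0$ we construct an analytic strictly convex domain of $\R^n$ with two properties. Every Lipschitz field with uniformly positive symmetric gradient, in particular every general multiplier of Cornilleau and Loh\'eac, points outward on more than a fraction $\frac12-\eta$ of the boundary. Yet waves are exactly controllable, in a large time, from a fraction less than $\eta$, which in the plane is a single arc.

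In suitable curved planar channels, the same maximal gap separates the Cornilleau--Loh\'eac multipliers from affine fields on one side, and from gradients of convex functions on the other.
\end{abstract}

\section*{Introduction}

We consider the wave equation in a smooth bounded domain $\Omega\subset\R^n$, $n\ge2$, driven through a relatively open part $N$ of the boundary:
\[
\left\{\begin{array}{ll}
u''-\Delta u=0 & \text{in }\Omega\times(0,T),\\
u=0 & \text{on }(\partial\Omega\setminus N)\times(0,T),\\
u=v & \text{on }N\times(0,T),\\
u(0)=u_0,\quad u'(0)=u_1 & \text{in }\Omega.
\end{array}\right.
\]
We call $N$ a \emph{control region} if there is $T>0$ such that every $(u_0,u_1)\in L^2(\Omega)\times H^{-1}(\Omega)$ is brought to rest at time $T$ by some $v\in L^2(N\times(0,T))$.

The multiplier method produces control regions of the form
\[
N(m)=\{x\in\partial\Omega:\ m(x)\cdot\nu(x)>0\},
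\]
where $\nu$ is the outward unit normal. Ho \cite{Ho} and Lions \cite{L} took $m=x-x_0$, and Komornik and Zuazua \cite{KZ} placed a stabilizing feedback on the same set. Osses \cite{O} added a rotation to $m$; see also \cite{CLO}. Cornilleau and Loh\'eac \cite{CL} then allowed every Lipschitz field satisfying the pinching condition \eqref{CL} below. In their control and stabilization theorems, the active part of the boundary must contain $N(m)$. We ask how small this part can be made by a good choice of $m$.

The natural benchmark is the geometric control condition of Bardos, Lebeau and Rauch \cite{BLR}, which asks that every ray meet $N$. The closest earlier work is that of Miller \cite{Mi}. He interpreted multipliers as escape functions for the rays, and showed in simple planar situations that no first order multiplier reaches the optimal control times or regions. We know of no earlier estimate of how much boundary may be lost.

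We prove that the loss can be the largest conceivable one. In suitable nearly round domains, in any dimension, all multipliers need almost half of the boundary, while almost none of it is needed for control. In the plane we also locate the class of \cite{CL} among its neighbours. Depending on the domain, it may gain everything over affine fields or lose everything to convex functions.

Some of the tools come from other subjects. The fact that an equilibrium stress forbids an expansive motion is standard in rigidity theory \cite{RW,CDR}, and the selection of finitely many balancing normal forces is standard in the theory of grasping \cite{MSS}. The sums over regular polygons in Section 3 are the subharmonic Melnikov potentials of nearly circular billiards \cite{RR}. Convex functions as multipliers go back to Morawetz, Ralston and Strauss \cite{MRS}.

\section{Notations and main results}

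Domains are bounded and connected, with $C^\infty$ boundary. \emph{Strictly convex} means that all principal curvatures are positive. For $N\subset\partial\Omega$ we set
\[
[N]=\mathcal H^{n-1}(N)/\mathcal H^{n-1}(\partial\Omega).
\]
For a Lipschitz field $m$ on $\overline\Omega$, let $\lambda_m$ be the least eigenvalue of the symmetric part $(\nabla m)^s$ of its gradient. We use five classes of fields, each contained in the next.
\begin{itemize}
\item \emph{Radial} fields: $m=x-x_0$.
\item \emph{Rotated} fields: $m=(d\,\mathrm I+A)(x-x_0)$, with $d>0$ and $A$ skew-symmetric.
\item \emph{Affine} fields with $\lambda_m>0$.
\item The \emph{general multipliers} of \cite{CL}, defined by
\begin{equation}\label{CL}
\essinf_\Omega\,\Div m>\esssup_\Omega\,(\Div m-2\lambda_m).
\end{equation}
\item \emph{Monotone} fields: $\essinf_\Omega\lambda_m>0$.
\end{itemize}
The infima of $[N(m)]$ over these classes are denoted by $\mu_{\rm rad}$, $\mu_{\rm rot}$, $\mu_{\rm aff}$, $\mu_{\rm CL}$ and $\mu_{\rm mon}$. The infimum of $[N]$ over all control regions is denoted by $\mu_{\rm con}$. In every domain,
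\begin{equation}\label{chain}
\mu_{\rm mon}\le\mu_{\rm CL}\le\mu_{\rm aff}\le\mu_{\rm rot}\le\mu_{\rm rad}\le\tfrac12 .
\end{equation}
To see the last inequality, note that by Fubini's theorem some unit vector $e$ satisfies $[\{e\cdot\nu=0\}]=0$. Changing its sign if necessary, we have $[\{e\cdot\nu\ge0\}]\le\frac12$. Now take $x_0=-te$ and let $t\to+\infty$.

\subsection*{Multipliers and control regions}

\begin{theorem}\label{T1}
Let $n\ge2$ and $\eta>0$. There is a strictly convex domain $\Omega\subset\R^n$ with analytic boundary, as close to the unit ball in the $C^\infty$ sense as one wishes, such that
\[
\mu_{\rm mon}(\Omega)>\tfrac12-\eta\qquad\text{and}\qquad\mu_{\rm con}(\Omega)<\eta .
\]
If $n=2$, one can arrange that a single arc $N$ with $[N]<\eta$ is a control region.
\end{theorem}

By \eqref{chain}, the constant $\frac12$ is optimal.

Theorem \ref{T1} comes from a description of all domains near the ball. Let $\Sp$ be the unit sphere and $\sigma$ its uniform probability measure. For $h\in C^\infty(\Sp)$ and small $\eps>0$, set
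\[
\Omega_\eps=\{r\omega:\ \omega\in\Sp,\ 0\le r<1+\eps h(\omega)\}.
\]
Let $\mathcal R$ be the space of pairs $(A,b)$, with $A$ skew-symmetric and $b\in\R^n$. Writing $\nabla h$ for the tangential gradient, we put
\[
\Phi_{A,b}(\omega)=b\cdot\omega-A\omega\cdot\nabla h(\omega),
\]
\[
\mu_-(h)=\inf_{\mathcal R\setminus\{0\}}\sigma\{\Phi_{A,b}>0\},\qquad
\mu_+(h)=\inf_{\mathcal R\setminus\{0\}}\sigma\{\Phi_{A,b}\ge0\}.
\]

\begin{theorem}\label{T2}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] For every $h\in C^\infty(\Sp)$,
\[
\mu_-(h)\le\liminf_{\eps\to0}\mu_{\rm mon}(\Omega_\eps)\le\limsup_{\eps\to0}\mu_{\rm rot}(\Omega_\eps)\le\mu_+(h).
\]
The four numbers are equal if $h$ is analytic and no $\Phi_{A,b}$ with $(A,b)\ne0$ vanishes identically.
\item[(ii)] For $h$ in a residual subset of $C^\infty(\Sp)$, we have $\mu_{\rm con}(\Omega_\eps)\to0$ as $\eps\to0$.
\end{enumerate}
\end{theorem}

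In the equality case of (i), nonlinear multipliers therefore gain nothing in the limit over those of Osses. Statement (ii) contrasts with the ball itself, where a set met by every ray contains an end of every diameter and so covers at least half of the sphere.

\subsection*{Comparison between classes of multipliers}

\begin{theorem}\label{T3}
Let $n=2$ and $\eta>0$.
\begin{enumerate}
\item[(i)] There is a simply connected domain with $\mu_{\rm CL}<\eta$ and $\mu_{\rm aff}>\frac12-\eta$.
\item[(ii)] There is a simply connected domain with $\mu_{\rm CL}>\frac12-\eta$ in which $[N(\nabla\phi)]<\eta$ for some $\phi\in C^\infty(\overline\Omega)$ with positive definite Hessian. In particular $\mu_{\rm mon}<\eta$.
\end{enumerate}
\end{theorem}

\begin{remark}
The domains depend on $\eta$, and so does the control time in Theorem \ref{T1}. The lower bounds on $\mu_{\rm CL}$ and $\mu_{\rm mon}$ limit both the control theorem and the stabilization theorems of \cite{CL}. The bounds on $\mu_{\rm con}$ concern exact control; we make no claim about feedback with mixed boundary conditions on these small regions.
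\end{remark}

\begin{remark}
Letting the multiplier depend on time does not help. Let $\tau$ and $m$ be $C^1$ on $[0,T]\times\overline\Omega$, with $\tau(0,\cdot)\ge\tau(T,\cdot)$, and suppose that
\[
(\partial_t+\xi\cdot\nabla)(\tau+m\cdot\xi)>0\qquad\text{for all }|\xi|=1 .
\]
Adding the inequalities for $\xi$ and $-\xi$ and integrating in time shows that $\bar m=\int_0^Tm\,dt$ is monotone. Moreover $\bar m\cdot\nu\le0$ at every point where $m\cdot\nu\le0$ for all $t$.
\end{remark}

Section 2 contains the obstruction to multipliers and the proof of Theorem \ref{T2}(i). Section 3 constructs small control regions, and proves Theorem \ref{T2}(ii) and the first assertion of Theorem \ref{T1}. Section 4 proves Theorem \ref{T3}. Section 5 gives the planar example controlled from one arc.

\section{An obstruction to multipliers}

Let $m$ be a monotone field, and let $x\ne y$ be points of $\overline\Omega$ such that the open segment between them lies in $\Omega$. By mollification and continuity,
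\begin{equation}\label{mono}
(m(x)-m(y))\cdot(x-y)>0 .
\end{equation}
In a strictly convex domain this holds for all $x\ne y$.

\subsection{Balanced forces}

We say that vectors $F_1,\dots,F_r$ attached to points $x_1,\dots,x_r$ are \emph{balanced} if
\[
\sum_iF_i\cdot(Ax_i+b)=0\qquad\text{for all }(A,b)\in\mathcal R .
\]

\begin{lemma}\label{truss}
Let $\omega_1,\dots,\omega_r$ be distinct points which affinely span $\R^n$, and let $f_i>0$ satisfy $\sum_if_i\omega_i=0$. If $(x_i,F_i)_i$ is balanced and close enough to $(\omega_i,f_i\omega_i)_i$, then
\[
\sum_im(x_i)\cdot F_i>0
\]
for every map $m$ which satisfies \eqref{mono} for all pairs of distinct points among the $x_i$.
\end{lemma}

\begin{proof}
For a symmetric family $t=(t_{ij})_{i\neq j}$, put
\[
(R_xt)_i=\sum_{j\ne i}t_{ij}(x_i-x_j).
\]
For any vectors $v_i$ we have
\begin{equation}\label{work}
\sum_iv_i\cdot(R_xt)_i=\sum_{i<j}t_{ij}\,(v_i-v_j)\cdot(x_i-x_j).
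\end{equation}
Hence $v$ is orthogonal to the range of $R_x$ exactly when $(v_i-v_j)\cdot(x_i-x_j)=0$ for all $i,j$.

If the $x_i$ affinely span $\R^n$, this means that $v_i=Ax_i+b$ for some $(A,b)\in\mathcal R$. Indeed, after translations we may assume $x_1=v_1=0$. The conditions then read $v_i\cdot x_j+v_j\cdot x_i=0$ for all $i,j$. Define $A$ by $Ax_i=v_i$ on a basis chosen among the $x_i$. Then $A$ is skew-symmetric, and the same relations give $v_j=Ax_j$ for every $j$.

So, for $x$ near $\omega$, the range of $R_x$ is the space of balanced families, and its dimension is constant. The pseudo-inverse $R_x^+$ is therefore continuous near $\omega$.

The positive numbers $t^0_{ij}=f_if_j/\sum_lf_l$ satisfy $R_\omega t^0=(f_i\omega_i)_i$. Set
\[
t=t^0+R_x^+(F-R_xt^0).
\]
Then $R_xt=F$, and all $t_{ij}$ are positive when $(x,F)$ is close enough to $(\omega_i,f_i\omega_i)_i$. We conclude by \eqref{work} with $v_i=m(x_i)$.
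\end{proof}

\subsection{Nearly round domains}

We identify $\partial\Omega_\eps$ with $\Sp$ through $x=(1+\eps h(\omega))\omega$. The principal curvatures are $1+O(\eps)$, and the normalized surface measure is $(1+O(\eps))\sigma$. The normal is proportional to $(1+\eps h)\omega-\eps\nabla h$. Therefore, uniformly in $\omega$ and for bounded $A$,
\begin{equation}\label{normal}
\nu=\omega+O(\eps),\qquad Ax\cdot\nu=-\eps\,A\omega\cdot\nabla h(\omega)+O(\eps^2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{T2}(i)]
The field $m=Ax+\eps b+\eps^2x$ is rotated, and $\eps^{-1}m\cdot\nu\to\Phi_{A,b}$ uniformly by \eqref{normal}. This gives the last inequality. The middle one follows from \eqref{chain}. The statement on equality holds because a nonzero analytic function on $\Sp$ vanishes on a null set.

Suppose that the first inequality fails. Then there are $\eps_k\to0$ and monotone fields $m_k$ on $\Omega_{\eps_k}$ such that the closed sets $D_k=\{m_k\cdot\nu\le0\}\subset\Sp$ satisfy
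\[
\lim_k\sigma(D_k)>1-\mu_-(h).
\]
Along a subsequence, $D_k$ converges in the Hausdorff distance to a compact set $D$. Every neighbourhood of $D$ eventually contains $D_k$, so $\sigma(D)>1-\mu_-(h)$. Consequently, each $\Phi_{A,b}$ with $(A,b)\neq0$ is positive somewhere on $D$.

Let $W(\omega)\in\mathcal R^*$ be the linear form $(A,b)\mapsto\Phi_{A,b}(\omega)$. We have shown that $W(D)$ lies in no closed half-space bounded by a hyperplane through $0$. So $0$ is interior to the convex hull of $W(D)$, and hence to the convex hull of finitely many $W(\omega_i)$, with distinct $\omega_i\in D$. These forms span $\mathcal R^*$, and there are $f_i>0$ with
\[
\sum_if_iW(\omega_i)=0 .
\]
Restricting to $A=0$, we see that the $\omega_i$ span $\R^n$ linearly and that $\sum_if_i\omega_i=0$. They therefore span $\R^n$ affinely.

Choose $\omega_i^k\in D_k$ tending to $\omega_i$. Let $x_i^k$ and $\nu_i^k$ be the corresponding boundary points and normals. By \eqref{normal}, the forms
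\[
W_i^k:(A,b)\longmapsto\bigl(\eps_k^{-1}Ax_i^k+b\bigr)\cdot\nu_i^k
\]
converge to $W(\omega_i)$. Since the limits span $\mathcal R^*$, there are $f_i^k\to f_i$ with $\sum_if_i^kW_i^k=0$. This says that the vectors $f_i^k\nu_i^k$, attached to the $x_i^k$, are balanced. For large $k$, Lemma \ref{truss} gives
\[
\sum_if_i^k\,m_k(x_i^k)\cdot\nu_i^k>0 .
\]
But every term is nonpositive, since $\omega_i^k\in D_k$. This is a contradiction.
\end{proof}

\begin{lemma}\label{odd}
Let $h_0$ be odd and analytic on $\Sp$, and suppose that none of the associated functions $\Phi_{A,b}$, $(A,b)\neq0$, vanishes identically. Then, for every $\eta>0$, we have $\mu_-(h)>\frac12-\eta$ for all $h$ close enough to $h_0$ in $C^1$. The function $h_0=\sum_i\omega_i^3$ satisfies these assumptions.
\end{lemma}

\begin{proof}
For $h_0$, each $\Phi_{A,b}$ with $(A,b)\neq0$ is odd, analytic and nonzero. It is thus positive on a set of measure exactly $\frac12$. Let $h_k\to h_0$ in $C^1$, and let $(A_k,b_k)$ be unit vectors of $\mathcal R$. Along a subsequence, the associated functions $\Phi_k$ converge uniformly to one of these $\Phi_{A,b}$. Fatou's lemma gives $\liminf\sigma\{\Phi_k>0\}\ge\frac12$, which proves the first assertion.

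If $h_0=\sum_i\omega_i^3$ and $\Phi_{A,b}\equiv0$, then by homogeneity
\[
(b\cdot x)|x|^2=3\sum_{i,j}A_{ij}x_i^2x_j\qquad\text{on }\R^n.
\]
The coefficients of $x_j^3$ give $b=0$, and those of $x_i^2x_j$ then give $A=0$.
\end{proof}

\section{Small control regions}

\subsection{Rays in nearly round domains}

In a smooth strictly convex domain, the generalized rays of \cite{MS} are of two kinds: billiard trajectories, whose impacts are transversal and do not accumulate in finite time, and geodesics of the boundary. We run them at unit speed. None of their boundary points is diffractive. The theorem of Bardos, Lebeau and Rauch therefore takes the following form.

\begin{proposition}[\cite{BLR}]\label{gcc}
Let $\Omega$ be smooth and strictly convex, and let $N\subset\partial\Omega$ be open. If there is $T>0$ such that every ray meets $N$ during $(0,T)$, then $N$ is a control region.
\end{proposition}

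Consider a ray $x(t)$ in $\Omega_\eps$, with velocity $\xi(t)$, and with $x(0)$ on the boundary. For a billiard trajectory, let $x_j=(1+\eps h(\omega_j))\omega_j$ be the impacts, at times $0=t_0<t_1<\cdots$. At $x_j$ the velocity jumps by $-2s_j\nu(x_j)$, with $0<s_j\le1$. For a boundary geodesic we put $s_0=0$.

For small $\eps$, chords are shorter than $3$. Comparison with the tangent balls of radii $\frac12$ and $2$ also gives
\begin{equation}\label{chord}
s_j\le t_{j+1}-t_j\le4s_j .
\end{equation}
If $A$ is skew-symmetric with operator norm $|A|\le1$, the angular momentum $\ell_A=Ax\cdot\xi$ is constant along chords, and $|\ell_A|\le2$. By \eqref{normal}, its jump at $x_j$ is
\begin{equation}\label{jump}
2\eps s_j\bigl(A\omega_j\cdot\nabla h(\omega_j)+O(\eps)\bigr).
\end{equation}

Fix $\beta\in(0,\pi/2)$. Let $B\subset\Sp$ be the open geodesic $\beta$-neighbourhood of the half-equator
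\[
\{\omega\in\Sp:\ \omega\cdot e_n=0,\ \omega\cdot e_1\ge0\}.
\]
Every great circle meets the half-equator, and so has an open arc of length $2\beta$ inside $B$. Moreover $\sigma(B)\to0$ as $\beta\to0$. When $n=2$, the set $B$ is a single arc.

Put $Q=\lfloor\pi/\beta\rfloor$. We call \emph{resonant} the finitely many angles $\alpha=2\pi p/q\in(0,\pi]$, with $p/q$ in lowest terms and $2\le q\le Q$. An \emph{$\alpha$-polygon} is a $q$-periodic sequence
\[
P=(\omega_j^*),\qquad\omega_j^*=\cos(j\alpha)\,e+\sin(j\alpha)\,e',
\]
with $e,e'$ orthonormal. The $\alpha$-polygons form an orbit $M_\alpha$ of the orthogonal group, which is a compact submanifold of $\Sp^q$. We set
\[
h_\alpha(P)=\sum_{j=0}^{q-1}h(\omega_j^*),\qquad
\Lambda_A(P)=\sum_{j=0}^{q-1}A\omega_j^*\cdot\nabla h(\omega_j^*).
\]
The polygon $P$ is a critical point of $h_\alpha$ on $M_\alpha$ exactly when $\Lambda_A(P)=0$ for all skew-symmetric $A$.

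\begin{lemma}\label{res}
For every $\rho>0$ there are $T_0\ge3Q$ and $\eps_0>0$ with the following property. Let $0<\eps<\eps_0$, and consider a ray which starts on $\partial\Omega_\eps$ and does not meet $B$ during $[0,T_0]$. Then it is a billiard trajectory, and there are a resonant angle $\alpha$ and an $\alpha$-polygon $P=(\omega_j^*)$ such that
\begin{equation}\label{near}
|\omega_j-\omega_j^*|<\rho,\qquad|s_j-\sin(\alpha/2)|<\rho\qquad(0\le j\le Q).
\end{equation}
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\eps\to0$ and $T_0\to\infty$. We may assume that $x(0)$, $\xi(0^+)$ and $s_0$ converge.

Suppose first that $\lim s_0>0$. By transversality, each $\omega_j$ and each $s_j$ converges to the corresponding quantity for a billiard trajectory in the unit ball. The impacts of that trajectory advance by a fixed angle $\alpha\in(0,\pi]$ along a great circle, and its $s_j$ all equal $\sin(\alpha/2)$. These impacts avoid the open set $B$, and so they avoid an open arc of length $2\beta$. This forces $\alpha=2\pi p/q$ with $2\pi/q\ge2\beta$. Thus $\alpha$ is resonant and \eqref{near} eventually holds, a contradiction.

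Suppose now that $s_0\to0$. Let $L=L(t)$ be the skew-symmetric map $z\mapsto(x\cdot z)\xi-(\xi\cdot z)x$. Then
\[
|L|^2=|x|^2-(x\cdot\xi)^2,\qquad Lx=|x|^2\xi-(x\cdot\xi)x .
\]
By \eqref{chord} and \eqref{jump}, $L(t)=L(0^+)+O(\eps)$ on $(0,2\pi]$. The same is true on a boundary geodesic, by \eqref{normal}, since its acceleration is a bounded multiple of $\nu$.

Hence $|L(t)|\to1$ uniformly on this interval. As $|x|\le1+O(\eps)$, it follows that $|x|\to1$ and $x\cdot\xi\to0$ uniformly. Therefore $x'=L(0^+)x+o(1)$, and the ray converges uniformly to a full great circle. Also $s_j\to0$ uniformly for $t_j\le2\pi$, so by \eqref{chord} the boundary points of the ray become dense in that circle. The ray thus eventually meets $B$, again a contradiction.
\end{proof}

Under \eqref{near}, formula \eqref{jump} shows that the total jump of $\ell_A$ at the $q$ impacts $x_0,\dots,x_{q-1}$ is
\begin{equation}\label{drift}
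2\eps\bigl(\sin(\alpha/2)\,\Lambda_A(P)+O(\rho+\eps)\bigr).
\end{equation}
The implied constant depends only on $h$ and $Q$, and $\sin(\alpha/2)\ge\sin(\pi/Q)$.

\subsection{Escape from the resonances}

\begin{proposition}\label{small}
Suppose that $h_\alpha$ has finitely many critical points for every resonant $\alpha$, and let $\eta>0$. There is an open set $U\subset\Sp$, with $\sigma(U)<\sigma(B)+\eta$, which is a control region of $\Omega_\eps$ for all sufficiently small $\eps>0$.
\end{proposition}

\begin{proof}
\emph{Choice of $U$.} Let $Z$ be the finite set of vertices of the critical polygons. Choose $r_0>0$ so small that the open $2r_0$-neighbourhood $V$ of $Z$ has $\sigma(V)<\eta/2$. The resonant polygons with $\operatorname{dist}(\omega_0^*,Z)\ge r_0$ form a compact set without critical points. So there is $c_0>0$ such that each of them satisfies
\begin{equation}\label{c0}
\max_{|A|\le1}\Lambda_A(P)\ge c_0 .
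\end{equation}
Choose $r>0$ so small that, for $|A|\le1$ and any two $\alpha$-polygons whose corresponding vertices are within $2r$ of each other, the values of $\Lambda_A$ differ by at most $c_0/2$.

Divide $\R^n$ into cubes of diameter $r$ by a grid of hyperplanes. Let $G$ be the set of points of $\Sp$ at distance less than $\tau$ from one of these hyperplanes, where $\tau>0$ is so small that $\sigma(G)<\eta/2$. Two points of $\Sp\setminus G$ at distance less than $2\tau$ lie in the same cube. We take
\[
U=B\cup V\cup G .
\]

\emph{Confinement.} Let $\rho<\min(r_0,r/2,\tau)$ be also smaller than half of each gap between the numbers $\sin(\alpha/2)$, $\alpha$ resonant. It will be decreased once more below. Take $T_0$ and $\eps_0$ from Lemma \ref{res}, and let $\eps<\eps_0$.

Consider a ray which starts on the boundary and avoids $U$ during $[0,T]$, with $T>T_0$. Lemma \ref{res} applies at each impact $x_j$ with $t_j\le T-T_0$. Two consecutive applications both constrain $s_{j+1}$, so they give the same angle $\alpha=2\pi p/q$. By \eqref{near},
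\[
|\omega_{j+q}-\omega_j|<2\rho .
\]
Both points avoid $G$, so they lie in the same cube.

Let $P_k$ be the polygon given by the lemma at the impact $x_{kq}$, for $t_{kq}\le T-T_0$. By induction, $\omega_{kq+i}$ lies in the same cube as $\omega_i$ for $0\le i<q$. So the vertices of $P_k$ are within $r+2\rho<2r$ of those of $P_0$.

\emph{Drift.} Since $\omega_0\notin V$, the polygon $P_0$ satisfies \eqref{c0}. Fix $A$ with $|A|\le1$ and $\Lambda_A(P_0)\ge c_0$. Then $\Lambda_A(P_k)\ge c_0/2$ for all the above $k$.

If $\rho$, and then $\eps$, are small enough in terms of $h$, $Q$ and $c_0$, formula \eqref{drift} shows that $\ell_A$ increases by at least $c\eps$ over each block of $q$ impacts, where $c=\frac12c_0\sin(\pi/Q)$. Since $|\ell_A|\le2$, there are at most $4/(c\eps)$ such blocks. Each lasts at most $3Q$, and so
\[
T\le T_0+\frac{12\,Q}{c\,\eps}.
\]
Every ray reaches the boundary within time $3$, and Proposition \ref{gcc} applies.
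\end{proof}

\begin{lemma}\label{generic}
Let $\mathcal O_Q$ be the set of $h\in C^\infty(\Sp)$ such that $h_\alpha$ is a Morse function for every resonant $\alpha$. Then $\mathcal O_Q$ is open. For every $h\in C^\infty(\Sp)$, we have $h+g\in\mathcal O_Q$ for almost every polynomial $g$ of degree at most $2Q$.
\end{lemma}

\begin{proof}
Openness follows from the compactness of the manifolds $M_\alpha$. The $q$ vertices of a polygon are distinct. The polynomials
\[
\bigl(v\cdot(x-\omega_i^*)\bigr)\prod_{j\ne i}|x-\omega_j^*|^2,\qquad v\in\R^n,\quad 0\le i<q,
\]
therefore allow us to prescribe the gradients of $g$ at these vertices independently. Hence $g\mapsto dg_\alpha(P)\in T_P^*M_\alpha$ is onto for every $P$. By the parametric transversality theorem, $d(h+g)_\alpha$ is transverse to the zero section for almost every $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(ii)]
The set $\bigcap_{Q\ge2}\mathcal O_Q$ is residual by Lemma \ref{generic}. For $h$ in this set, Proposition \ref{small} applies with every $\beta$ and every $\eta$. Since $\sigma(B)\to0$ as $\beta\to0$, we get $\mu_{\rm con}(\Omega_\eps)\to0$.
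\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}, first assertion]
Choose $\beta$ with $\sigma(B)<\eta/2$. By Lemmas \ref{odd} and \ref{generic}, there is a polynomial $h\in\mathcal O_Q$, close to $\sum_i\omega_i^3$, with $\mu_-(h)>\frac12-\eta$. For all small $\eps$, the domain $\Omega_\eps$ is analytic and strictly convex. Theorem \ref{T2}(i) gives $\mu_{\rm mon}(\Omega_\eps)>\frac12-\eta$. Proposition \ref{small}, used with $\eta/2$, gives $\mu_{\rm con}(\Omega_\eps)<\eta$.
\end{proof}

\section{Curved channels}

Here $n=2$. Let $\gamma(s)$ be the graph of the sine function, parametrized by arc length. Let $\mathbf n(s)$ be a unit normal, and write $\gamma''=\kappa\mathbf n$. The curvature $\kappa$ is analytic and not constant.

Near $\gamma([-1,2])$ we use the coordinates $x=\gamma(s)+y\,\mathbf n(s)$. The metric is $J^2ds^2+dy^2$, with $J=1-\kappa y$. In the orthonormal frame $\mathbf e_1=J^{-1}\partial_s$, $\mathbf e_2=\partial_y$, the symmetric gradient of $m=f\partial_s+g\partial_y$ has entries
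\begin{equation}\label{strain}
S_{11}=f_s-\frac{\kappa'yf+\kappa g}{J},\qquad S_{22}=g_y,\qquad 2S_{12}=Jf_y+\frac{g_s}{J}.
\end{equation}

For small $w>0$ and $0<\delta\le1$, consider the channel
\[
0\le s\le1,\qquad|y|<w(1+\delta s).
\]
We close it by two caps lying in $\{-w<s<1+w,\ |y|<3w\}$, so as to obtain a smooth simply connected domain $\Omega_{w,\delta}$. We choose the caps of length $O(w)$, uniformly in $\delta$. The two \emph{walls} $y=\pm w(1+\delta s)$ have length element $(1+O(w))\,ds$.

If $\lambda_1\le\lambda_2$ are the eigenvalues of $(\nabla m)^s$, condition \eqref{CL} reads
\begin{equation}\label{CL2}
\essinf(\lambda_1+\lambda_2)>\esssup(\lambda_2-\lambda_1).
\end{equation}

\subsection{Thin channels}

\begin{proof}[Proof of Theorem \ref{T3}(i)]
Take $\delta=1$ and let $w\to0$. The field $m=(1+s)\partial_s+y\partial_y$ is tangent to both walls. By \eqref{strain}, $(\nabla m)^s=\mathrm I+O(w)$, so \eqref{CL2} holds for small $w$. The set $N(m)$ lies in the caps, and hence $\mu_{\rm CL}(\Omega_{w,1})=O(w)$.

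Now let $w_k\to0$, and let $m_k$ be any nonzero affine fields. After multiplication by positive constants and extraction, they converge to a nonzero affine field $m=(m^1,m^2)$. Up to a nonvanishing factor, its normal component at the point $(t,\sin t)$ is
\[
m^2(t,\sin t)-m^1(t,\sin t)\cos t .
\]
This analytic function is not identically zero, because $1$, $t$, $\sin t$, $\cos t$, $t\cos t$ and $\sin t\cos t$ are linearly independent. So $m(\gamma(s))\cdot\mathbf n(s)\neq0$ for all but finitely many $s\in[0,1]$.

The two wall points above such an $s$ tend to $\gamma(s)$, and their normals tend to $\pm\mathbf n(s)$. One of them thus belongs to $N(m_k)$ for large $k$. The perimeter tends to $2$, so Fatou's lemma gives $\liminf[N(m_k)]\ge\frac12$. It remains to take $w$ small.
\end{proof}

\subsection{Slowly widening channels}

For a field $m$ on $\Omega_{w,\delta}$, let $E(m)$ be the closed set of $s\in[0,1]$ such that $m\cdot\nu\le0$ at both wall points above $s$. We write $|E(m)|$ for its Lebesgue measure.

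\begin{lemma}\label{rigid}
Fix a small $w>0$. As $\delta\to0$, the supremum of $|E(m)|$ over all fields $m$ satisfying \eqref{CL} in $\Omega_{w,\delta}$ tends to $0$.
\end{lemma}

\begin{proof}
Otherwise there are $\delta_k\to0$ and fields $m_k$ such that $E(m_k)$ converges in the Hausdorff distance to a compact set $E$ with $|E|>0$. All the domains contain $R=\{0<s<1,\ |y|<w\}$.

We identify $\R^2$ with $\mathbb C$. Then $\lambda_1+\lambda_2=2\re\partial m$ and $\lambda_2-\lambda_1=2|\bar\partial m|$. By \eqref{CL2}, there are constants $a_k\ge0$ with
\begin{equation}\label{pinch}
2|\bar\partial m_k|\le a_k\le2\re\partial m_k\qquad\text{a.e. in }R .
\end{equation}
Fix a closed disc $K\subset R$ with centre $z_0$. Multiplying by positive constants, we may assume that $a_k+\max_K|m_k|=1$.

\emph{Compactness.} Put
\[
v_k=\frac1{\pi z}*(\mathbf 1_R\,\bar\partial m_k).
\]
These functions are uniformly bounded, and they are bounded in $W^{1,4}(R)$ by the Calder\'on--Zygmund inequality. The functions $H_k=m_k-v_k$ are holomorphic in $R$ and bounded on $K$. So $H_k(z_0)$ and $H_k'(z_0)$ are bounded.

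Let $R'\Subset R$ be a connected open set containing $z_0$, and let $\chi\ge0$ be a radial mollifier with small support. On $R'$, the mean value property gives
\[
\re H_k'=(\re\partial m_k)*\chi-\re(v_k*\partial\chi)\ge-C(R').
\]
By Harnack's inequality, the functions $\re H_k'$ are locally bounded in $R$, and hence so are the $H_k$.

Along a subsequence, therefore, $a_k\to a$ and $m_k\to m$, locally uniformly and weakly in $W^{1,4}_{\rm loc}(R)$. The constraints \eqref{pinch} are convex, so they hold for $(m,a)$. Moreover
\begin{equation}\label{norm}
a+\max_K|m|=1 .
\end{equation}

\emph{The limit on the cross-sections.} Let $s\in E\cap(0,1)$, and choose $s_k\in E(m_k)$ tending to $s$. Let $\nu_k^\pm$ be the normals at the two wall points above $s_k$. By \eqref{mono}, we have $m_k\cdot\nu_k^\pm\le0$ along the whole inward normal chord issued from the corresponding point. Both chords converge to the cross-section at $s$, and $\nu_k^\pm\to\pm\mathbf n(s)$. So $m\cdot\mathbf n=0$ on this section.

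Write $m=f\partial_s+g\partial_y$ and $Y=\{(s,y)\in R:\ s\in E\}$. We have shown that $g=0$ on $Y$. Hence $\nabla g=0$ and $S_{22}=0$ a.e. on $Y$. By \eqref{pinch}, the matrix $S$ is nonnegative, so $S_{12}=0$, $\lambda_1=0$ and $\lambda_2=S_{11}$ there. Then \eqref{pinch} forces $S_{11}=a$. In view of \eqref{strain},
\begin{equation}\label{limit}
f_y=0,\qquad f_s-\frac{\kappa'y}{1-\kappa y}\,f=a\qquad\text{a.e. on }Y .
\end{equation}

\emph{Conclusion.} The first equation shows that $f(s,\cdot)$ is constant for almost every $s\in E$. By Fubini's theorem, we can choose $y_1\ne y_2$ such that the functions $f(\cdot,y_i)$ are locally absolutely continuous and satisfy the second equation a.e. on $E$. These two functions agree a.e. on $E$, and so do their derivatives. Subtracting the two equations, we get $\kappa'f=0$ a.e. on $E$.

Since $\kappa'$ has finitely many zeros in $[0,1]$, we have $f=0$ a.e. on $Y$. Then $f_s=0$ a.e. on $Y$, and \eqref{limit} gives $a=0$. By \eqref{pinch}, $m$ is now holomorphic in $R$. It vanishes on a set of positive area, so $m=0$. This contradicts \eqref{norm}.
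\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}(ii)]
Above each $s\notin E(m)$, at least one wall point belongs to $N(m)$. Lemma \ref{rigid} therefore gives
\[
\liminf_{\delta\to0}\mu_{\rm CL}(\Omega_{w,\delta})\ge\tfrac12-Cw,
\]
with $C$ independent of $w$.

Let $\delta\le\frac12$ and $\psi=s+\frac\delta4y^2$. The differential $d\psi$ does not vanish, and its kernel is spanned by $\mathbf t=\mathbf e_2-\frac\delta2yJ\,\mathbf e_1$. The level sets of $s$ are straight lines, so $\nabla^2s(\mathbf e_2,\mathbf e_2)=0$. Thus, for small $w$,
\[
\nabla^2\psi(\mathbf t,\mathbf t)=\nabla^2s(\mathbf t,\mathbf t)+\frac\delta2\bigl(1+y\,\nabla^2y(\mathbf t,\mathbf t)\bigr)=\frac\delta2\bigl(1+O(w)\bigr)>0 .
\]
It follows that $\phi=e^{M\psi}$ has positive definite Hessian on $\overline{\Omega_{w,\delta}}$ when $M$ is large.

On the walls, $\partial_\nu\phi$ has the sign of
\[
\nabla\psi\cdot\nabla\bigl(|y|-w(1+\delta s)\bigr)=\frac\delta2|y|-\frac{w\delta}{J^2}\le w\delta\Bigl(\frac34-\frac1{J^2}\Bigr),
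\]
which is negative for small $w$. So $N(\nabla\phi)$ lies in the caps, and $[N(\nabla\phi)]=O(w)$. We conclude by choosing first $w$ and then $\delta$ small.
\end{proof}

\section{Example}

We now prove the last assertion of Theorem \ref{T1}. Let $n=2$, write $\omega=(\cos\theta,\sin\theta)$, and choose $\beta\in(0,\pi/2)$ with $\beta/\pi<\eta$. The set $B$ of Section 3 is the arc $|\theta|<\beta$.

The Fej\'er kernel
\[
\mathcal F_l(\theta)=\frac{\sin^2(l\theta/2)}{l\,\sin^2(\theta/2)}
\]
has mean value $1$. We fix $l$ so large that $\mathcal F_l\le\frac12$ for $\beta/2\le|\theta|\le\pi$. There is then a trigonometric polynomial $k$ with $k'=1-\mathcal F_l$. Choose a prime number $\mathsf p>Q$, and put
\[
h(\theta)=\frac{\sin(\mathsf p\theta)}{\mathsf p}+\delta\,k(\theta),\qquad\delta>0 .
\]
The second term gives the boundary the shape of a slow spiral outside $B$. The first is a ripple, which defeats the multipliers but cancels on every resonant polygon.

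\emph{Multipliers.} For $\delta=0$ the function $h$ is odd on $\Sp$, because $\mathsf p$ is odd. The associated functions $\Phi_{A,b}$ are the linear combinations of $\cos\theta$, $\sin\theta$ and $\cos(\mathsf p\theta)$, which are independent. By Lemma \ref{odd}, we can fix $\delta>0$ so small that $\mu_-(h)>\frac12-\eta$. Theorem \ref{T2}(i) then gives $\mu_{\rm mon}(\Omega_\eps)>\frac12-\eta$ for small $\eps$.

\emph{Control.} Let $A$ be the rotation by $\pi/2$, so that $A\omega\cdot\nabla h=h'(\theta)$. The vertices of a resonant polygon $P$ are the points $\theta_j=\theta_0+2\pi j/q$, in some order. As $2\le q\le Q<\mathsf p$, the integer $q$ does not divide $\mathsf p$, and
\[
\sum_{j=0}^{q-1}\cos(\mathsf p\theta_j)=0 .
\]
If all the vertices lie outside the arc $|\theta|<\beta/2$, we therefore have
\[
\Lambda_A(P)=\delta\sum_{j=0}^{q-1}k'(\theta_j)\ge\delta .
\]

Take $\rho$ small, and consider a ray which starts on the boundary and avoids $B$ during $[0,T]$. At every impact before time $T-T_0$, Lemma \ref{res} provides a polygon whose vertices lie outside $|\theta|<\beta/2$. By \eqref{drift}, for small $\eps$, the momentum $\ell_A$ increases by at least $\eps\delta\sin(\pi/Q)$ over the corresponding block of at most $Q$ impacts. Summing over consecutive blocks and using $|\ell_A|\le2$, we get $T\le T_0+C/\eps$.

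By Proposition \ref{gcc}, the single arc $B$ is a control region of the analytic strictly convex domain
\[
r<1+\eps\Bigl(\frac{\sin(\mathsf p\theta)}{\mathsf p}+\delta\,k(\theta)\Bigr).
\]
Since $[B]=\beta/\pi+O(\eps)<\eta$ for small $\eps$, the proof of Theorem \ref{T1} is complete. \qed

\begin{remark}
Without the ripple, that is for $h=k$, rotated multipliers are efficient. Indeed $\Phi_{A,0}=-k'$ is negative outside $|\theta|<\beta/2$, so Theorem \ref{T2}(i) gives $\limsup\mu_{\rm rot}(\Omega_\eps)\le\beta/(2\pi)$. On the other hand, the normal component of a normalized radial field tends, along a subsequence, to a nonzero function $c+b\cdot\omega$ with $c\ge0$. Such a function is positive on at least half of the circle, so $\mu_{\rm rad}(\Omega_\eps)\to\frac12$. The gap between radial and rotated fields can thus be maximal as well.
\end{remark}

\end{document}
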